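# When SNNs Scale Like Transformers: A Sample-Complexity Dichotomy for Feedforward Analytic Integrate-and-Fire Networks with a Firing Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether Spiking Neural Networks (SNNs) can serve as efficient sequence models depends in part on how many examples they need as sequences grow. We answer this question, up to logarithmic factors, for feedforward continuous-time integrate-and-fire networks with exponential synapses, instantaneous reset, and bounded parameters. The membrane function $f$ may be any analytic function satisfying mild growth conditions, and the target network is assumed to fire with margin $\delta$ on the data. With reset $0$ and threshold $1$, a single inequality decides the scaling. If $f(v)\le f(v-1)$ for all $v\le1$, a network with $W$ parameters and $L$ layers is learnable on sequences of length $S$ from $O(WL^2\log^3(SW/\delta))$ examples. If the inequality fails, one neuron with twelve synapses needs $\Omega(S)$ examples at a suitable constant margin and weight bound. For fixed architecture, margin, and weight bound, growth is never faster than linear. The leaky integrate-and-fire (LIF) neuron is on the polylogarithmic side, although its Lipschitz constant can grow exponentially with $S$. Quadratic and exponential neurons can be on either side, and an explicit shunting conductance marks the transition.

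## Introduction

Neuroscience offers machine learning many models of a spiking neuron. The non-leaky integrator (nLIF) only accumulates charge. The LIF neuron also forgets, and the quadratic and exponential neurons add the positive feedback that starts an action potential [1]. The choice among them is usually made on grounds of realism or hardware cost. This paper shows that it can also change exponentially how the need for training data grows with sequence length.

Two reference points are available for conventional networks. Norm-bounded Transformers have sample complexity logarithmic in the length [2]. Recurrent neural networks (RNNs) can need linearly many examples [3], although injected noise restores a logarithmic bound [4]. Fishell and Honnuraiah [5] asked where SNNs belong. Starting from the local Lipschitz estimates of Dold and Petersen [6], they gave a quadratic upper bound for positive-weight nLIF networks with a firing margin. They left the LIF case open, expected it to behave similarly, and asked which biological mechanisms change the scaling.

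Other capacity results do not settle these questions. The classical VC bounds concern temporal coding [7] or a threshold test on a single leaky integrator [8]. Recent covering bounds [9] and counts of causal pieces [10] concern neurons that fire once. Nguyen et al. [11] count the regions of discrete-time networks under constant input. Zhang and Zhou [12] give duration-dependent Rademacher bounds in a formulation that approximates the spike by a linear function of the potential.

In continuous time, each reset happens at a real-valued moment determined by a nonlinear equation involving the previous reset. A long sequence therefore produces a deeply nested function of the parameters. We show that this nesting is harmless when the neuron preserves the order of its own trajectories. When it does not, a suitable input makes it read one stored bit after another. The result is a classification of all the neuron models in Assumption 1.1. Weights of either sign, delays, biases, and leak rates may all be trained, and no noise or contraction is assumed.

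## Results

## 1 Order and Sensitivity in the Integrate-&-Fire Model

An input of length $S\ge2$ is a collection of spike trains in which each channel fires at most once in each token window $[s-1,s)$, $s=1,\dots,S$. The network has $L$ layers, and each neuron receives synapses from input channels and earlier layers. A spike sent along synapse $e$ **arrives** after a delay $d_e$. Each neuron starts at $V(0)=0$ and obeys

$$\dot V=a f(V)+J(t),\qquad J(t)=b+\sum_e \frac{w_e}{\tau}\sum_{\text{arrivals }t'\le t\text{ on }e}e^{-(t-t')/\tau}. \tag{1}$$

When $V$ reaches $1$, the neuron fires and $V$ is set to $0$. The nLIF is $f=0$, and the LIF is $f(v)=-v$ with leak rate $a$.

The vector $\omega\in\mathbb R^W$ lists all the parameters $a,b,w_e,d_e$ of the network. The label $h_\omega(x)$ is $1$ if the output neuron fires in $(S-1,S]$, and $0$ otherwise.

**Assumption 1.1.**

1. *The synaptic time constant $\tau>0$ is fixed. For some $B\ge1$, all $a,d_e\in[0,B]$ and all $b,w_e\in[-B,B]$.*
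2. *For some $A\ge1$, the function $f:(-\infty,1]\to\mathbb R$ satisfies $f\ge-A$ and $f'\le A$. It extends holomorphically to the points within distance $1/A$ of this half-line, where $|f(z)|\le A(1+|z|)^A$.*

All four models named in the introduction qualify. The assumption ensures that runs exist on $[0,S]$ and contain finitely many spikes.

**Definition 1.2 (Margin).** *The parameter $\omega$ has **margin** $\delta\in(0,1)$ on $x$ if every non-input neuron satisfies the following.*

- **(M1)** *For $t\in[0,S]$, $\;1-V(t)\ge\delta\min(1,t^+-t)$. Here $t^+$ is the neuron's next spike time, or $\infty$ if there is none by time $S$.*
- **(M2)** *Each of its spikes is at distance at least $\delta$ from its other spikes, from its arrivals, and from $0$, $S-1$, and $S$.*

Condition (M1) excludes near misses and makes every threshold crossing have slope at least $\delta$. Condition (M2) keeps the run inside a causal piece. These conditions adapt the margin of [5, 6] to general neurons: at the first spike of an nLIF neuron without bias, the excess of causal weight over threshold used there equals $\tau$ times the crossing slope.

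We call $f$ **order-preserving** if

$$f(v)\le f(v-1)\qquad\text{for all }v\le1. \tag{O}$$

The next lemma explains the name. It is a variant of Brette's monotonicity results for the spike maps of one-dimensional neurons [13].

**Lemma 1.3 (Order).** *Assume (O). Start two runs of one neuron at the same time, with the same current and with voltages $V\le\tilde V<1$. Let $N,\tilde N$ count their subsequent spikes, and put $U=V+N$ and $\tilde U=\tilde V+\tilde N$. Then $U\le\tilde U$ and $N\le\tilde N$ at all later times.*

*Proof.* The functions $U,\tilde U$ are continuous. We use induction over the intervals between spikes of either run. While $N\le\tilde N$, repeated use of (O) gives

$$\dot U=af(U-N)+J\le af(U-\tilde N)+J.$$

So $U$ is a subsolution of the equation for $\tilde U$, and $U\le\tilde U$ persists. If $N=\tilde N$ and $U$ reaches $N+1$, then so does $\tilde U$. Hence $N$ never overtakes $\tilde N$. □

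We will build inputs from **pulses**. A pulse of charge $q$ and duration $\theta$ uses two channels. The first, with weight $w=q/(1-e^{-\theta/\tau})$, fires at time $t$. The second, with weight $-we^{-\theta/\tau}$, fires at $t+\theta$. Their combined current has integral $q$ and vanishes outside $[t,t+\theta)$.

**Example 1.4 (Order does not imply stability).** Take an LIF neuron with $a=1$ and $b=3/2$. Its free period is $\ln3>1$. Use a positive pulse on $[0,1/4]$ to place its first spike at $t_1=1/2$. Then repeat one positive pulse on each interval $[k-1/4,k]$, with charge chosen so that the spikes fall at $t_k=k-1/2$. This run has margin $1/4$.

Hold the input fixed and differentiate the threshold equation in $b$. This gives $\partial_bt_1<0$ and

$$\partial_bt_{k+1}=\frac3e\,\partial_bt_k-2(1-e^{-1}).$$

Hence $|\partial_bt_S|\ge(3/e)^{S-2}$. A parameter-space cover based on a global Lipschitz constant therefore cannot give a sublinear bound for the LIF.

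## 2 Sample Complexity as a Function of Sequence Length

Fix an architecture, $B$, and $\delta$. Let $M(S)$ be the least number of examples from which some learner attains error at most $1/10$ with probability at least $9/10$. The learner must do so for every input distribution and every target $h_\omega$ that has margin $\delta$ almost surely. Lemma 2.2 below handles other accuracies and noisy labels.

**Theorem 2.1 (Dichotomy).** *Let Assumption 1.1 hold.*

*(i) If $f$ satisfies (O), then every architecture has*

$$M(S)\le C\,WL^2\log^3(2SWB/\delta),$$

*where $C$ depends only on $f$ and $\tau$.*

*(ii) If $f$ violates (O), then one neuron with twelve synapses has $M(S)=\Omega(S)$, for every sufficiently large constant $B$ and sufficiently small constant $\delta$.*

*(iii) For every $f$, and every fixed architecture, $B$, and $\delta$, we have $M(S)=O(S)$. For every $f$, one neuron with two synapses has $M(S)=\Omega(\log S)$ when the constant $B$ is large enough and the constant $\delta$ is small enough.*

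We prove (i) in Section 2.2, (ii) in Section 2.3, and (iii) in App. C.

### 2.1 The Margin Covering Number

A **margin cover** for inputs $x_1,\dots,x_m$ is a partition of the parameter set into cells with the following property. If $\omega$ and $\omega'$ share a cell and $\omega$ has margin $\delta$ on $x_i$, then on $x_i$ every neuron fires equally often under both, and corresponding spikes differ by at most $\delta/2$. In particular, $h_\omega(x_i)=h_{\omega'}(x_i)$. No margin is required of $\omega'$.

Let $\mathcal N(m)$ be the least number of cells that suffices for every choice of $m$ inputs.

**Lemma 2.2 (Generalization).** *Draw $m$ examples independently from any distribution on labelled inputs. Let $\widehat{\mathrm{err}}_\delta(\omega)$ be the fraction on which $\omega$ is wrong or lacks margin $\delta$. With probability at least $1-\alpha$, every $\omega$ satisfies*

$$\Pr[h_\omega(x)\ne y]\le\widehat{\mathrm{err}}_\delta(\omega)+\sqrt{\frac{8\log(2\mathcal N(2m)/\alpha)}{m}}.$$

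*Proof.* We use the standard symmetrization for margins [14]. Write $\epsilon$ for the square root. The failure probability is at most twice the probability that some $\omega$ has error at least $\widehat{\mathrm{err}}_\delta(\omega)+\epsilon/2$ on a second sample of size $m$.

Fix a margin cover of the $2m$ inputs. For each cell, set $e_i=0$ if some member is correct with margin on example $i$, and $e_i=1$ otherwise. For every member of the cell, $e_i$ is at least the error indicator and at most the indicator counted by $\widehat{\mathrm{err}}_\delta$.

Now swap paired examples between the two samples at random. By Hoeffding's inequality, the mean of $e_i$ on the second sample exceeds its mean on the first by $\epsilon/2$ with probability at most $e^{-m\epsilon^2/8}$. Sum over the cells. □

For lower bounds, suppose that $k$ inputs can be given all $2^k$ labellings with margin $\delta$. Under the uniform distribution and a random labelling, a learner with at most $k/2$ examples has expected error at least $1/4$. A successful learner has expected error at most $0.19$. Thus

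$$M(S)>k/2. \tag{2}$$

### 2.2 Covering Number of Order-Preserving Networks

**Theorem 2.3 (Polylogarithmic Cover).** *Under Assumption 1.1 and (O),*

$$\log\mathcal N(m)\le C\,WL^2\log^3X,\qquad X=2mSWB/\delta,$$

*where $C$ depends only on $f$ and $\tau$.*

The proof keeps a short list of possible voltage traces for each block of time and repeatedly doubles the blocks. Analyticity lets us test a proposed trace with polynomials of moderate degree, and order keeps the lists short. The doubling is in the spirit of Gusfield's bound for parametric shortest paths [15]. Refining a parameter partition in rounds follows [16].

Throughout this section and App. B, **poly** denotes a quantity bounded by $X^c$, where $c$ depends only on $f$ and $\tau$. A function of $\omega$ and auxiliary complex variables is **$(\Delta,\varepsilon)$-approximable** on a set if it is uniformly within $\varepsilon$ of a polynomial in $\omega$ of degree at most $\Delta$. The coefficients may be any continuous functions of the auxiliary variables. Real-valued functions are given real approximants.

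An integer $p\ge2$ will be the number of terms kept in power series. We choose it last.

**Lemma 2.4 (Testing a Trace).** *Let $n,K\ge2$, $\Delta\ge1$, and $\varepsilon\ge2^{-p}$. For $\omega$ in a set $\mathcal C\subset\mathbb R^W$, let $F_0(\omega,\cdot),F_1(\omega,\cdot),\dots$ be at most $n$ holomorphic functions on the closed unit disc. Suppose they are real on the real axis, bounded by $K$, and $(\Delta,\varepsilon)$-approximable. Suppose also that*

$$|F_k'(\omega,z)/\beta_k-1|\le\frac1{100n}$$

*for constants $\beta_k\in[1/K,K]$. An **orbit** is a sequence with $z_{k+1}=F_k(\omega,z_k)$.*

*There is $\Lambda=K^{O(n^2)}$, depending only on $n$ and $K$, with the following property. If $\Lambda\varepsilon\le\rho\le(10n)^{-3}$, there are real polynomials $Q_k(\omega)$ and a test consisting of $O(n)$ polynomial inequalities, all of degree at most $\Delta p^{O(\log n)}$, such that for $\omega\in\mathcal C$:*

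1. *If some orbit lies in $[-\rho,\rho]$, then $\omega$ passes.*
2. *If $\omega$ passes, the orbit starting at $Q_0(\omega)$ lies in $[-5\rho,5\rho]$ and satisfies $|z_k-Q_k(\omega)|\le\Lambda\varepsilon$.*

*If $\beta_0\cdots\beta_{k-1}\le1$ for all $k$, one can take $Q_0=0$.*

Direct composition would give degree exponential in $n$. Reducing the exponent to $O(\log n)$ is the main analytic step, and it is proved in App. A.

To apply the lemma, fix the $m$ inputs and choose a step length $\eta\le\delta/4$ with $1/\eta\le\mathrm{poly}$, as specified in App. B. Consider the $X+1$ grids

$$\frac{i\eta}{X+1}+\eta\mathbb Z,\qquad i=0,\dots,X,$$

and put $g=\eta/(2X+2)$. For a given $\omega$, the runs on which it has margin contain at most $X$ non-input spikes. Each such spike is closer than $g$ to at most one grid. We can therefore assign $\omega$ to a grid that all these spikes avoid by at least $g$.

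This gives at most $X+1$ initial cells. In each, restrict the grid to $[0,S]$, add the endpoints, and write it as $0=t_0<\dots<t_{n_0}=S$. Set $n=2n_0$.

Now fix an input $x$, a neuron, and a subset $\mathcal C$ of an initial cell. Suppose that each presynaptic train has a constant number of spikes on $\mathcal C$, at most $S/\delta$. Let $\xi(\omega)$ list the neuron's $a$, $b$, weights, and arrival times. A **centre at index $k$** is a value $V(t_k)$ attained by some member of $\mathcal C$ that has margin on $x$. Centres have absolute value at most poly.

**Lemma 2.5 (One Time Step).** *There are $r,K$ with $1/r,K\le\mathrm{poly}$, independent of $p$, for which the following holds. Suppose that $\xi$ has a $(\Delta,\varepsilon)$-approximant $\hat\xi$ on $\mathcal C$, where $2^{-p}\le\varepsilon\le r$. Suppose that each coordinate of $\hat\xi$ varies by at most $r$, and that the order of the approximate arrivals and grid times is constant.*

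*Let $c$ be a centre at index $k<n_0$. Then $c+r<1$. For $\omega\in\mathcal C$ and $z\in[c-r,c+r]$, the run starting at $V(t_k)=z$ fires a fixed number of times, zero or one, during the step. Its final voltage $\Phi(\omega,z)$, and its spike time if there is one, extend holomorphically to $|z-c|\le r$. They are bounded by $K$ and $(p\Delta,K\varepsilon)$-approximable. For some constant $\beta\in[1/K,K]$,*

$$|\partial_z\Phi/\beta-1|\le\frac1{100n}.$$

The proof is in App. B.

A **trace** on a block of consecutive indices is a choice of a centre $c_k$ at each index. Each trace defines maps

$$F_k(\omega,z)=\frac{\Phi_k(\omega,c_k+rz)-c_{k+1}}{r}.$$

After enlarging $K$ and the error by poly factors, these maps satisfy the hypotheses of Lemma 2.4. Their real orbits in the unit disc describe actual runs of the neuron from the corresponding initial voltages. We measure distances between voltage sequences in the maximum norm, in units of $r$.

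*Proof of Theorem 2.3.* We refine the initial partition in rounds. In a round, each cell is split according to the signs of poly many polynomials, which may depend on the cell. An input is **dropped** in a cell as soon as no member has margin on it.

After layer $\ell$, we maintain three properties for every cell, every remaining input, and every neuron in the first $\ell$ layers:

- Its spike count is constant and at most $S/\delta$.
- Each of its spikes lies in the same grid step throughout the cell.
- Each of its spike times is $(\Delta_\ell,\varepsilon_\ell)$-approximable.

Start with $\Delta_0=1$ and $\varepsilon_0=2^{-p}$. To process a layer, carry out the following steps simultaneously for all its neurons and all remaining inputs.

**Step 1: Localize the incoming data.** The induction hypothesis gives an approximant $\hat\xi$. In one round, compare its coordinates with all multiples of $r$ in their range. Also compare the approximate arrivals with one another and with the grid times. Lemma 2.5 now applies in each resulting cell. Define the centres there, and keep them through the later refinements for this layer.

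**Step 2: Build short lists of traces.** The blocks at level $j$ are the nonempty sets $[i2^j,(i+1)2^j)\cap\{0,\dots,n_0\}$. Put

$$j_*=\lceil\log_2(n_0+1)\rceil,\qquad \rho_j=12^{\,j-j_*}(10n)^{-3}.$$

Then $1/\rho_0\le\mathrm{poly}$. For each cell and each level-$j$ block we construct a list of poly many traces. Its defining property is that the run of every member with margin lies within $\rho_j$ of a listed trace. At level $0$, take a $\rho_0$-net of the centres.

To pass to level $j+1$, concatenate every trace listed for the left half of a block with every trace listed for its right half. A block with only one half keeps its list. Apply the test of Lemma 2.4, with $\rho=\rho_j$, to each concatenation. These tests together take one round. In each refined cell, every member with margin has its run within $\rho_j$ of a concatenation that passed.

We now shorten the list. Fix any $\omega_*$ in the refined cell. Each passing trace is within $5\rho_j$ of a run driven by the current of $\omega_*$. Count spikes from the beginning of the block, and classify these runs by the pair

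$$\Big(\sum_kN(t_k),\ \Big\lfloor\frac1{r\rho_0}\sum_kU(t_k)\Big\rfloor\Big).$$

There are poly many classes, with a bound independent of the level and of the previous list sizes. By Lemma 1.3, any two of the runs are ordered in both $N$ and $U$. Two runs in one class therefore have identical counts $N(t_k)$, and their voltage sequences are within $\rho_0$.

Keep one passing trace per class. A run with margin is then within

$$\rho_j+5\rho_j+\rho_0+5\rho_j\le\rho_{j+1}$$

of a kept trace.

**Step 3: Recover the actual spikes.** Every trace on the full index set has $c_0=0$. Prepend $n_0$ copies of the map $z\mapsto z/K$ to its maps. All initial products of the slopes $\beta_k$ are now at most $1$, so Lemma 2.4 applies with $Q_0=0$ and $\rho=\rho_{j_*}$. Run these tests in one more round.

If the input is not dropped in a refined cell, some trace passes there. For *every* member of that cell, the orbit starting at $0$ stays within $5\rho_{j_*}$ of this trace. After the prepended steps, that orbit is the actual run of the neuron.

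Lemma 2.5 therefore fixes the steps in which spikes occur. Their number is at most $S/\delta$, because some member has margin. Substituting the approximants $Q_k$ into the spike-time functions, by Lemma A.1(a), completes the induction with

$$\Delta_\ell\le\Delta_{\ell-1}\,p^{O(\log n)},\qquad \varepsilon_\ell=e^{\mathrm{poly}}\,\varepsilon_{\ell-1}.$$

**Step 4: Count the cells.** The factor $e^{\mathrm{poly}}$ does not depend on $p$, and $L\le X$. A sufficiently large $p=\mathrm{poly}$ therefore meets all the smallness conditions on the errors. Every polynomial used then has degree at most $\exp(O(L\log^2X))$.

By Warren's theorem [17, 18], $q$ real polynomials of degree at most $\Delta$ in $W$ variables take at most $(8e\Delta q)^W$ sign vectors in $\{-,0,+\}^q$. Each round thus multiplies the number of cells by at most $\exp(O(WL\log^2X))$. There are $O(L\log X)$ rounds, which gives the stated bound.

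In a final cell, corresponding spikes on a remaining input differ by at most $\eta\le\delta/4$. The partition is therefore a margin cover. □

*Proof of Theorem 2.1(i).* Choose any $\omega$ with $\widehat{\mathrm{err}}_\delta(\omega)=0$; the target is one such parameter. Since $L\le W$, taking $m=C'WL^2\log^3(2SWB/\delta)$ with $C'$ large makes the square root in Lemma 2.2 at most $1/10$ for $\alpha=1/10$. □

### 2.3 Linear Growth When Order Fails

Reading stored bits by iterating a chaotic map is a known source of lower bounds for RNNs [3]; see also [19] on chaos and VC dimension. We show that every violation of (O), however small, lets a single neuron realize such a map.

*Proof of Theorem 2.1(ii).* By continuity there is $v_*<1$ with $f(v_*)>f(v_*-1)$. The mean value theorem gives $u<1$ with $f'(u)>0$. Choose a compact interval $I\subset(-\infty,1)$, centred at $u$, on which $f'>0$. Set $a=1$, $b=-f(u)$, and all delays to zero. Without input, $u$ is a repelling equilibrium.

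**Short pulses.** As its duration $\theta$ tends to zero, a pulse of charge $q$ acts on a voltage $v<1$ in one of two ways:

- If $v+q<1$, there is no spike and the final voltage tends to $v+q$.
- If $1<v+q<2$, there is exactly one spike, strictly inside the pulse, and the final voltage tends to $v+q-1$.

These limits are uniform on compact sets of $(v,q)$, because $f+b$ contributes only $O(\theta)$. For small $\theta$, the final voltage is continuous in $(v,q)$ and strictly increasing in $v$. In the second case this holds because $\dot V$ is large and positive throughout the pulse.

**Merging two voltages.** Choose $c>0$ such that $f(y)-f(y')\ge c$ for all $y$ near $v_*$ and $y'$ near $v_*-1$. Take $d>0$ small, and follow the two runs that start at $u-d$ and $u+d$. In the limit $\theta\to0$, the first two pulses act as follows.

| Pulse charge | Run from $u-d$ | Run from $u+d$ |
|---|---|---|
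| $1-u$ | moves to $1-d$ | fires and moves to $d$ |
| $v_*-1$ | moves to $v_*-d$ | moves to $v_*-1+d$ |

Next wait without input for a time $t\in[0,4d/c]$. Each voltage moves by $O(d)$. Their gap starts at $1-2d$ and grows at rate at least $c$.

Now apply a third pulse, of charge $3/2-v_*$. Only the first run fires, and both end near $1/2$. Their difference is the previous gap minus $1$. It equals $-2d$ when $t=0$ and is at least $2d$ when $t=4d/c$.

These signs persist for small positive $\theta$. By the intermediate value theorem, some waiting time makes the two voltages exactly equal. A fourth pulse, with charge again chosen by the intermediate value theorem, moves the common voltage exactly to $u$ without a spike.

Call this four-pulse input the **fold**. Choose $d$, and then $\theta$, small enough that it lasts less than one time unit. Its voltage map is continuous and strictly increasing near each of $u\pm d$, and sends both points to $u$.

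**Storing the labels.** Choose small disjoint compact intervals $I_0,I_1\subset I$ around $u-d$ and $u+d$, on which the two spike patterns above persist. The fold maps each of them onto a neighbourhood of $u$. The silent flow, run backward, contracts $I$ to $u$.

Hence there is an integer $\Pi\ge2$ with the following property. Let a **period** consist of the fold followed by silence, with total duration $\Pi$. For every $v\in I$ and $i\in\{0,1\}$, some $\psi_i(v)\in I_i$ is sent to $v$ by one period, and its run stays in $I$ during the silence.

Put $k=\lfloor S/\Pi\rfloor$. Given labels $y_0,\dots,y_{k-1}$, define

$$v_0=\psi_{y_0}\circ\dots\circ\psi_{y_{k-1}}(u).$$

After $j<k$ periods, the run from $v_0$ lies in $I_{y_j}$.

**Reading the labels.** The input $x_j$ begins with a pulse that moves $0$ exactly to $u$. It is then silent until it delivers, in immediate succession,

1. a loading pulse,
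2. $j$ periods, and
3. the first pulse of the fold, timed to end at $S$, with its closing spike omitted.

Choose the charge of the loading pulse to move $u$ to $v_0$. Only the two weights of that pulse depend on the labels, and the inputs do not. There are six kinds of pulse, hence twelve synapses. Spikes on any one channel are at least $\Pi$ apart.

All complete folds end before $S-1-\theta$. The last pulse causes a spike on $I_1$ and none on $I_0$. Therefore $h_\omega(x_j)=y_j$.

It remains to check the margin. Each run is assembled from finitely many compact families of pieces, which do not depend on $S$ or on the labels. In these pieces, every crossing has positive slope and is strictly inside a pulse, and the voltage is otherwise below threshold. By compactness, (M1) and (M2) hold with a constant $\delta_0>0$, and the parameters are bounded by a constant $B_0$. Inequality (2) now gives $M(S)>\lfloor S/\Pi\rfloor/2$ for all $B\ge B_0$ and $\delta\le\delta_0$. □

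## 3 Implications for Biological Neurons

The dichotomy turns questions about biological mechanisms into questions about one inequality. In this section, "polylogarithmic" and "linear" refer to cases (i) and (ii) of Theorem 2.1, with their assumptions.

### 3.1 Effect of Spike Initiation and Shunting

If $f$ is convex, then $f(v)-f(v-1)$ is nondecreasing. Condition (O) then reduces to $f(1)\le f(0)$: the intrinsic drive at threshold must not exceed the drive at reset.

| Model | $f(v)$ | Polylogarithmic exactly when |
|---|---|---|
| nLIF | $0$ | always |
| LIF | $-v$ | always |
| Quadratic | $(v-v_T)^2$ | $v_T\ge1/2$ |
| Exponential | $-v+\sigma e^{(v-v_T)/\sigma}$, $\sigma>0$ | $\sigma e^{(1-v_T)/\sigma}(1-e^{-1/\sigma})\le1$ |

Shunting conductance is a classical proposed mechanism for divisive normalization [20]. We model a constant shunt by subtracting $\gamma v$ from $f$, and absorb its reversal potential into the bias.

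**Corollary 3.1 (Critical Shunt).** *Let $f$ satisfy Assumption 1.1, and put*

$$\gamma_*=\sup_{v\le1}\,[f(v)-f(v-1)]<\infty.$$

*For $\gamma\ge0$, the model with membrane function $f(v)-\gamma v$ is polylogarithmic if $\gamma\ge\gamma_*$ and linear if $\gamma<\gamma_*$.*

*Proof.* The bound $f'\le A$ gives $\gamma_*\le A$. The shunted function satisfies Assumption 1.1 with a larger $A$, and it satisfies (O) exactly when $\gamma\ge\gamma_*$. □

### 3.2 Role of Inhibitory Synapses

The construction in Section 2.3 uses negative current to hold a recently reset run below its reset value. Without negative net drive at reset, linear growth is impossible.

**Corollary 3.2 (Excitatory Networks).** *Let $f$ satisfy Assumption 1.1, but not necessarily (O). Restrict the parameters so that all weights are nonnegative and each neuron has $af(0)+b\ge\delta$. Then the bounds of Theorems 2.3 and 2.1(i) hold.*

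*Proof.* Condition (O) is used in two places. In App. B it gives $af(0)+J\ge\delta$ at a spike, which now holds at all times.

The other use is Lemma 1.3. Under the present restriction, the voltage remains nonnegative after any reset. If $N<\tilde N$, the second run has been reset, so $U<N+1\le\tilde N\le\tilde U$. If $N=\tilde N$, both runs solve the same equation and cannot cross. The conclusion of the lemma follows as before. □

## Discussion

Fishell and Honnuraiah [5] associated the difficulty of long sequences with the exponential growth of Lipschitz constants. Example 1.4 confirms that this growth occurs in the LIF. Theorem 2.3 shows that it need not create many distinguishable behaviours on a sample. The linear lower bound needs a further ingredient: a reset that lets two separate voltage intervals be mapped over one another.

The biological conclusions also differ from those suggested by the Lipschitz bound. Order-preserving networks need no constant cap on spikes per sequence to achieve sublinear scaling. Negative drive makes the linear lower bound possible, whereas a sufficiently strong shunt removes it. These statements concern feedforward inhibition and constant conductances. Recurrent lateral inhibition and activity-dependent normalization are not covered.

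**Scope note.** Learning guarantees here require a margin, and Lemma 2.2 counts training examples without it as errors. We do not bound the margin-free VC dimension, and we do not treat refractory periods or adaptation variables. For fixed order-preserving networks, a gap remains between the worst-case lower bound $\log S$ and the upper bound $\log^3S$. The comparison with Transformers concerns only how sample complexity depends on length. It makes no claim about expressivity or the cost of training.

## Conclusion

For feedforward analytic integrate-and-fire networks with bounded parameters and a fixed firing margin, worst-case sample complexity is either polylogarithmic or linear in sequence length. The inequality $f(v)\le f(v-1)$ decides between the two. This answers the LIF question of [5], under the margin of Definition 1.2, with a polylogarithmic bound. It also shows that every other model in the class can be given the same scaling by a finite, explicitly known shunt.

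## A Low-Degree Approximation Along a Trace

### A.1 Substitution and Inversion

Integrating an approximant over an auxiliary variable does not increase its degree in $\omega$. This gives two rules. In both, the functions may depend on $\omega$ and on further auxiliary variables.

**Lemma A.1.**

*(a) Let $G(\zeta)$ be holomorphic, bounded by $Y$, and $(\Delta,\varepsilon)$-approximable on $|\zeta|\le R$. Let $u$ satisfy $|u|\le R/4$ and be $(\Delta',\varepsilon')$-approximable, with $\varepsilon'\le R/4$. Then $G(u)$ is approximable with degree $\Delta+p\Delta'$ and error*

$$2\varepsilon+2Y2^{-p}+2Y\varepsilon'/R.$$

*(b) Let $E(\zeta)$ be holomorphic, bounded by $R/4$, and $(\Delta,\varepsilon)$-approximable on $|\zeta|\le R$, with $\varepsilon\le R/4$. Then $E$ has a unique fixed point in the disc, and this point is $(p\Delta,\,2\varepsilon+R2^{-p})$-approximable.*

*Proof.* All integrals are over $|\zeta|=R$.

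(a) The approximant $\hat u$ has modulus at most $R/2$. Cauchy's estimate gives $|G(u)-G(\hat u)|\le2Y\varepsilon'/R$. In the series

$$G(\hat u)=\sum_{q\ge0}\frac{\hat u^q}{2\pi i}\oint\frac{G(\zeta)}{\zeta^{q+1}}\,d\zeta,$$

discarding the terms with $q\ge p$ costs at most $2Y2^{-p}$. Replacing $G$ by its approximant costs at most $2\varepsilon$.

(b) Rouché's theorem gives a unique fixed point $\zeta_*$. The argument principle and integration by parts give Lagrange's formula

$$\zeta_*=\sum_{q\ge1}\frac1{2\pi i\,q}\oint\Big(\frac{E(\zeta)}{\zeta}\Big)^qd\zeta.$$

Discarding the terms with $q>p$ costs at most $R2^{-p}$. Replacing $E$ by its approximant changes the $q$-th term by at most $2^{1-q}\varepsilon$. □

### A.2 Proof of Lemma 2.4

Put $\lambda_0=1$ and $\lambda_k=\beta_0\cdots\beta_{k-1}$. The **peak** of a block of indices is its first index at which $\lambda_k$ is largest. We describe each orbit by its value at the peak. Moving away from the peak, in either direction of time, never expands distances by more than a factor close to $1$.

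Let $\mathcal C'\subset\mathcal C$ be the set of parameters that have an orbit $(y_k)$ in $[-\rho,\rho]$. Until we construct the test, $\omega$ ranges over $\mathcal C'$ and is suppressed from the notation.

**Orbits through a peak.** Each $F_k$ is injective on the disc, since $\operatorname{Re}F_k'>0$. Let $I$ be a block with peak $\pi$. We claim that for $|z|\le1/2$ there is a unique orbit $(G^I_k(z))_{k\in I}$ in the unit disc with $G^I_\pi(z)=z$. It is holomorphic in $z$, and

$$G^I_k(y_\pi)=y_k,\qquad \Big|\frac{\lambda_\pi}{\lambda_k}(G^I_k)'(z)-1\Big|\le\frac1{50}. \tag{3}$$

This is the usual bounded-distortion argument of one-dimensional dynamics. Proceed outward from $\pi$. Wherever the orbit has been defined, the chain rule gives (3), because at most $n$ factors occur and $e^{1/99}-1<1/50$. Hence

$$|G^I_k(z)-y_k|\le0.53\,\lambda_k/\lambda_\pi\le0.53.$$

The orbit thus stays in the unit disc and can be continued forward.

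For the backward step, apply Rouché's theorem on $|\zeta-y_k|=0.9$. It shows that the image of $F_k$ contains the disc of radius $0.8\beta_k$ about $y_{k+1}$. Since

$$|G^I_{k+1}(z)-y_{k+1}|\le0.53\,\beta_k\lambda_k/\lambda_\pi\le0.53\,\beta_k,$$

the holomorphic inverse of $F_k$ applies. This proves the claim.

**Doubling the blocks.** Use dyadic blocks as in Section 2.2. Their top level $j_*$ satisfies $2^{j_*}\le2n$ and $j_*\le n$. Define

$$R_j=8^{-j-1},\qquad D_j=\Delta(3p^3)^j,\qquad e_j=(400n^3K^{n+1})^j\varepsilon.$$

For $j<j_*$ we have $R_j\ge1/(8n^3)\ge100\rho$. We show that for each level-$j$ block $I$, every $G^I_k$ is $(D_j,e_j)$-approximable on $|z|\le R_j$. At level $0$ the only function is the identity. A block with a single nonempty half inherits the claim.

Otherwise, let $I$ be the union of two level-$j$ blocks, and write $R=R_j$. The peak $\pi$ of $I$ is the peak of one half. Let $\pi'$ be the peak of the other half, and let $v$ be the first index of the right half.

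Extend the orbits of the left half to index $v$ by applying $F_{v-1}$. Both halves now assign a value to that index. Write $H(z)$ for the value assigned by the half containing $\pi$, and $\tilde H(\zeta)$ for the value assigned by the other half. Then

$$H(y_\pi)=\tilde H(y_{\pi'})=y_v.$$

Put $\mu=\lambda_v/\lambda_{\pi'}$. The chain-rule estimate above and the inequality $\lambda_\pi\ge\lambda_{\pi'}$ give $|\tilde H'/\mu-1|\le1/50$ and $|H'|\le1.02\mu$.

The two orbits join exactly when $\zeta$ is a fixed point of

$$E(z,\zeta)=\zeta-\frac{\tilde H(\zeta)-H(z)}{\mu}.$$

For $|\zeta|\le R$ and $|z|\le R/8$,

$$|E(z,\zeta)|\le\rho+\frac{R+\rho}{50}+1.02\Big(\frac R8+\rho\Big)<\frac R4.$$

Lemma A.1(b) therefore supplies a fixed point $\zeta_*(z)$, of modulus at most $R/4$. By uniqueness, the joined orbit is $G^I(z)$. On the half containing $\pi$ its coordinates are unchanged. On the other half they are the old coordinates evaluated at $\zeta_*(z)$.

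We track degrees and errors with Lemma A.1. By (3), the old coordinates have modulus at most $1/4$ on the disc of radius $R$, so they may be substituted into $F_{v-1}$. Also $1/\mu\le K^n$. We obtain the following bounds.

| Function | Degree | Error |
|---|---|---|
| $H,\tilde H$ | $\Delta+pD_j$ | $5Ke_j$ |
| $E$ | $\Delta+pD_j$ | $10K^{n+1}e_j$ |
| $\zeta_*$ | $p(\Delta+pD_j)$ | $21K^{n+1}e_j$ |
| $G^I_k$ | $D_j+p^2(\Delta+pD_j)$ | $400n^3K^{n+1}e_j$ |

The last row is within $(D_{j+1},e_{j+1})$. Set

$$e_*=(400n^3K^{n+1})^n\varepsilon,\qquad \Lambda=9K(2K)^ne_*/\varepsilon.$$

The hypothesis $\Lambda\varepsilon\le\rho$ implies every smallness condition needed in Lemma A.1. This completes the induction.

**The test.** For the full block, the orbit $G_k(0)$ is real by uniqueness, and (3) gives $|G_k(0)|\le3\rho$. Let $Q_k$ be a real approximant to $G_k(0)$ with error at most $e_*$. If all $\lambda_k\le1$, the peak is $0$ and we take $Q_0=0$.

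Now let $\omega$ range over all of $\mathcal C$. On the set where $|Q_k|\le4\rho$, Lemma A.1(a) gives a real polynomial $T_k$ with $|T_k-F_k(Q_k)|\le3K\varepsilon$. The test consists of the inequalities

$$|Q_k|\le4\rho,\qquad |Q_{k+1}-T_k|\le6Ke_*\qquad\text{for all }k.$$

Their degrees are at most $\Delta p^{O(\log n)}$. Since $|F_k'|\le2K$, every member of $\mathcal C'$ passes.

Conversely, suppose that $\omega$ passes, and let $(z_k)$ be the orbit from $Q_0$. As long as it stays in the disc,

$$|z_{k+1}-Q_{k+1}|\le2K|z_k-Q_k|+9Ke_*.$$

By induction, $|z_k-Q_k|\le\Lambda\varepsilon\le\rho$ and $|z_k|\le5\rho$ for every $k$. □

## B Analyticity Across a Reset

*Proof of Lemma 2.5.* There are at most $X$ arrivals, so $|J|\le\mathrm{poly}$. Since $f\ge-A$, all runs starting from $V(0)=0$ lie in an interval $[-\mathrm{poly},1]$. On the complex $1/(2A)$-neighbourhood of this interval, $f$ and $f'$ are bounded by poly.

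Once the set of past arrivals is fixed, the formula for $J$ is entire in $(t,\xi)$. It and its first derivatives remain bounded by poly when these variables are moved by at most $2$.

We can therefore choose $\eta\le\delta/4$, with $1/\eta\le\mathrm{poly}$, to have the following property. A solution that starts within $1/(8A)$ of the voltage interval, and follows a complex time path of length at most $4\eta$, moves by less than $1/(8A)$. Along this path, $\int|af'(V)|\,|dt|\le1/2$.

Let $\omega^\circ$ be a parameter with margin that attains the centre $c$. Write $V^\circ$ for its run and $\xi^\circ=\xi(\omega^\circ)$. By (M1) and the choice of grid, $c\le1-\delta g$. For all $\omega\in\mathcal C$,

$$\|\xi(\omega)-\xi^\circ\|_\infty\le3r.$$

We choose an inverse-polynomial radius $r_1$, and then $r$ much smaller than $r_1$. The poly bounds below do not depend on $r$. By (M2), $V^\circ$ fires at most once in the step.

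**Case 1: No spike.** Here $V^\circ\le1-\delta g$ throughout the step. Changing real data $\xi$ by at most $e$ changes the current by at most $\mathrm{poly}\cdot e$ in $L^1$, even if arrivals change order. By Gronwall's inequality, small $r$ ensures that none of the nearby real runs fires.

The flow $\Phi(\omega,z)$ is holomorphic for $|z-c|\le r_1$. Gronwall's inequality also shows that replacing $\xi(\omega)$ by $\hat\xi(\omega)$ changes it by at most $\mathrm{poly}\cdot\varepsilon$.

The approximate arrivals have a fixed order. They cut the step into at most $X+1$ pieces, with a fixed formula for the current on each; ties give pieces of length zero. Allow the data and the cutting times to be complex, and integrate along the segments that join the cutting times. If $2Xr_1\le\eta$, the total path length is at most $2\eta$.

This defines a holomorphic function $\Psi(\xi,z)$, bounded by poly on the polydisc of radius $r_1$ about $(\hat\xi(\omega^\circ),c)$, with

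$$|\Phi(\omega,z)-\Psi(\hat\xi(\omega),z)|\le\mathrm{poly}\cdot\varepsilon. \tag{4}$$

The reference slope is $\beta=\partial_z\Phi(\omega^\circ,c)=\exp\int af'(V^\circ)\,dt$, which lies in $[1/2,2]$.

**Case 2: One spike, at $s^\circ$.** By (M2), the arrivals of $\omega^\circ$ are at least $3\delta/4$ from the step. So one formula gives the current throughout the step for all nearby data. Let $Y(t;\xi,z)$ be the solution continued without reset. It is holomorphic for $|t-t_k|\le2\eta$.

By (M1), $\partial_tY(s^\circ;\xi^\circ,c)\ge\delta$. The second time derivative is bounded by poly. Hence there is an inverse-polynomial $\kappa\le g/2$ such that $Y(\cdot;\xi^\circ,c)-1$ has exactly one zero in $|t-s^\circ|<\kappa$, and has modulus at least $\delta\kappa/2$ on the boundary.

Choose $r_1$ so that changing $(\xi,z)$ by at most $4r_1$ changes $Y$ by less than $\delta\kappa/2$. Rouché's theorem gives a unique simple zero $s(\xi,z)$ in the disc. It is holomorphic, and it is real for real data. It is also the first crossing, because $V^\circ\le1-\delta\kappa$ on $[t_k,s^\circ-\kappa]$.

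Restart the equation from $0$ at time $s(\xi,z)$ and integrate to $t_{k+1}$. The solution stays within $1/8$ of $0$, so it does not fire again. The final voltage is thus a holomorphic function $\Psi(\xi,z)$, bounded by poly. Cauchy's estimate gives (4), and the corresponding estimate for the spike time.

Differentiating through the reset, with the parameters of $\omega^\circ$, gives

$$\beta=\partial_z\Phi(\omega^\circ,c)=\frac{af(0)+J(s^\circ)}{af(1)+J(s^\circ)}\,\exp\int_{t_k}^{t_{k+1}}af'(V^\circ)\,dt.$$

The denominator is at least $\delta$ by (M1). So is the numerator, since (O) gives $f(0)\ge f(1)$. Both are bounded by poly. Hence $\beta$ and $1/\beta$ are bounded by poly.

**Conclusion in both cases.** Expand $\Psi$ in $\xi$ about $\hat\xi(\omega^\circ)$, keep the terms of total degree below $p$, and substitute $\hat\xi(\omega)$. Since $r\le r_1/2$, Cauchy's estimate on a complex line bounds the tail by $\mathrm{poly}\cdot2^{-p}$. Together with (4), this gives a $(p\Delta,\mathrm{poly}\cdot\varepsilon)$-approximant. The spike time is treated in the same way.

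Finally, (4), the bound $\varepsilon\le r$, and Cauchy's estimate give

$$|\partial_z\Phi(\omega,z)-\beta|\le\mathrm{poly}\cdot r\qquad\text{for }|z-c|\le r.$$

A sufficiently small inverse-polynomial $r$ makes this at most $\beta/(100n)$. □

## C Bounds That Hold for Every Membrane Function

This appendix proves Theorem 2.1(iii).

### C.1 Growth Is at Most Linear

Here $C$ denotes constants that may depend on everything except $S$, the input, and the particular parameter values. Let $\omega$ have margin $\delta$ on $x$. Consider one neuron, and a perturbed run $\tilde V$ whose parameters and arrival times differ from the original ones by at most $\varepsilon\le1$.

The presynaptic firing rates are bounded, so both currents are bounded by $C$. Also $|V|\le CS$. Consequently,

$$\int_0^S\big(|J-\tilde J|+|a-\tilde a|\,|f(V)|\big)\,dt\le\varepsilon_1:=CS^C\varepsilon.$$

Because $f'\le A$, over a spike-free interval of length $t$ a voltage error $e$ grows to at most $\exp(ABt)(e+\varepsilon_1)$.

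Surround each original spike $s$ by a window $[s-\kappa,s+\kappa]$, where $\kappa\le\delta/4$ is a small constant. In this window the original solution, continued without reset, has slope at least $\delta/2$. Outside the windows, $V\le1-\delta\kappa$.

Suppose that the error $e$ on entering a window and the quantity $\varepsilon_1$ are both below a small constant. The two solutions without reset then differ by at most $C(e+\varepsilon_1)$. Hence the perturbed run fires within $C(e+\varepsilon_1)$ of $s$. Velocities near reset are bounded and $\kappa$ is small, so it fires only once in the window. It leaves the window with error at most $C(e+\varepsilon_1)$.

There are at most $S/\delta$ windows. Provided $\exp(CS)\varepsilon$ is small, induction shows that the spike counts agree and that corresponding spikes differ by at most $\exp(CS)\varepsilon$.

Apply this estimate layer by layer. Parameter cubes of side $\exp(-CS)$ then form a margin cover for every sample. Thus $\log\mathcal N(m)=O(S)$ uniformly in $m$, and Lemma 2.2 gives $M(S)=O(S)$. □

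### C.2 Growth Can Always Be Logarithmic or Faster

Set $a=1$. For $b>-\min_{[0,1]}f$, the neuron without input fires with period

$$\int_0^1\frac{dv}{b+f(v)}.$$

This period is continuous in $b$ and tends to $0$ as $b\to\infty$. It diverges at the lower endpoint, because $f$ is Lipschitz on $[0,1]$. Every firing frequency is therefore available.

Let $k=\lfloor\log_{10}S\rfloor$. Given labels $y_1,\dots,y_k$, choose the frequency with decimal expansion

$$\nu=0.4\,d_1\dots d_k\in[0.41,0.48],$$

where $d_j=1$ if $y_j=1$ and $d_j=7$ otherwise.

The input $x_j$ delivers a short pulse at the end of each of the first $S-10^j$ token windows. Choose its charge to return the voltage exactly to $0$. The period exceeds $2$, so the neuron does not fire during these windows. By compactness, one pulse duration works for all the frequencies considered.

The neuron then runs freely for time $10^j$. Its last spike is at $S-\{10^j\nu\}/\nu$, where braces denote the fractional part. The distance from this spike to $S$ lies in $[0.2,0.44]$ if $y_j=1$, and exceeds $1.4$ if $y_j=0$.

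Thus $h_\omega(x_j)=y_j$, with a constant margin and bounded parameters. Inequality (2) gives $M(S)>k/2$. □
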